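# Nearly Min-Cost Bipartite Matchings with Few Reassignments, under One-Sided Arrivals or Two-Sided Departures

Claude

*Autonomous unpublished manuscript*

**Keywords:** assignment problem; imperfect matching; matroid intersection; online algorithm; recourse; weight scaling

## Abstract

Suppose that $s$ vertices arrive one at a time on one side of a bipartite graph, and that all of them can be, and must be, kept matched. Without edge costs, $O(\log^2 s)$ amortized reassignments per arrival are known to suffice. With costs, the comparable published results need the costs to be metric, or else let vertices be overloaded.

We need neither assumption. Let each edge cost be $0$ or any real number in $[1,C]$, and let $0<\varepsilon\le1$. We give a deterministic algorithm that always holds a matching within a factor $1+\varepsilon$ of the minimum cost, using $O(\varepsilon^{-1}\log^3 s\,\log(sC))$ amortized reassignments per arrival. For $C\ge3$, every algorithm needs $\Omega(\min(s,\varepsilon^{-1}\log C))$.

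The same algorithm maintains a nearly min-cost matching of a prescribed size $s$ while $u$ vertices depart from *both* sides, as long as a matching of that size exists. It then makes $O(\varepsilon^{-1}\log^3 s\,(s\log(sC)+u\log s))$ reassignments in all. Both upper bounds extend to weighted matroid intersection, with contractions in place of departures.

## 1 Introduction

Let $G=(X,Y;E)$ be a bipartite graph. Following Ramshaw and Tarjan [14], we call the vertices of $X$ *women* and those of $Y$ *men*. Each edge $e$ has a cost $c(e)$, which is either $0$ or a real number in $[1,C]$. The costs are otherwise arbitrary. For any vector $w$ indexed by $E$, we write $w(M):=\sum_{e\in M}w(e)$.

We study assignment problems whose input changes through a sequence of $u$ *updates*. After each update, and without knowing the later ones, we must output a matching. An edge of the output that was not in the previous output is a *reassignment*, and the total number of reassignments is the *recourse*. There are two problems.

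**Online Assignments (OnA).** The men are given. In an update, either a woman arrives with her edges or a man departs. The output must match every woman who has arrived.

**Decremental Imperfect Assignments (DecA).** The graph and a target size are given. In an update, either a vertex of either side departs or the target rises by one. The output must have exactly the target size.

We assume throughout that a legal output exists after every update. We let $s\ge2$ bound the sizes of the outputs. An algorithm is *$(1+\varepsilon)$-competitive* when every output costs at most $1+\varepsilon$ times the minimum possible at that time. We always take $0<\varepsilon\le1$.

### 1.1 Known algorithms for OnA

Take $s$ arrivals and no departures. The Hungarian Method keeps its matching exactly min-cost, with recourse $O(s^2)$.

When all costs are zero, Grove, Kao, Krishnan, and Vitter [8] showed that recourse $\Omega(s\log s)$ is necessary. Bernstein, Holm, and Rotenberg [2] proved that shortest augmenting paths achieve $O(s\log^2 s)$. Buchbinder, Gupta, Hathcock, Karlin, and Sarkar [4] extended that bound to the case in which the men's side is an arbitrary matroid.

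With costs, the work has centered on distances in a metric space. For general metrics, Gupta, Krishnaswamy, and Sandeep [10] obtain competitive ratio $O(\log s)$ with recourse $O(s\log s)$. On the real line, they and Megow and Nölke [12] obtain a constant ratio with the same recourse. Two recent papers improve the line further: ratio $1+\varepsilon$ with recourse $O(\varepsilon^{-4}s\log s)$ [15], and ratio $3+\varepsilon$ with recourse $O(s\sqrt{\log s})$ for fixed $\varepsilon$ [16]. A separate line of work treats more general constraints, but lets capacities be exceeded [3, 9, 11].

For arbitrary costs and exact capacities, we know of no earlier algorithm with polylogarithmic amortized recourse and even a polylogarithmic competitive ratio.

### 1.2 Maintaining matchings with arbitrary costs

We present *LadderAssign*, a deterministic $(1+\varepsilon)$-competitive algorithm for **OnA**, for **DecA**, and for their matroid versions. Its recourse is

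$$O\bigl(\varepsilon^{-1}\log^3 s\,(s\log(sC)+u\log s)\bigr).$$

The size of the graph does not enter this bound. For $s$ arrivals, it amounts to $O(\varepsilon^{-1}\log^3 s\,\log(sC))$ per arrival. Appendix B shows that the factors $\varepsilon^{-1}$ and $\log C$ are both necessary, until their product reaches the trivial bound of $s$ per arrival.

The algorithm is weight scaling run backward. Gabow and Tarjan [7], and Ramshaw and Tarjan [14] for imperfect matchings, compute a series of matchings whose error per edge shrinks geometrically. *LadderAssign* stores a series of matchings whose error per edge grows geometrically. The first was exactly min-cost at some past time. Each later one repairs its predecessor, paying a fee for every edge that it changes, and the fees double along the series. When a repair becomes too expensive, we back up and redo the previous one.

Ramshaw and Tarjan analyze a scaling phase through an *inflation bound*, which limits how far the prices can rise. Our main technical result, Prop 6, plays that role over a whole sequence of updates. It says that repairing *any* old matching raises its cost, fees included, by at most a small fraction of that cost plus roughly the increase in a potential. The potential depends only on the input, it never decreases, and its total growth is small. The fractional losses would add up if we repaired after every update. In our series of matchings, they add up only $O(\log s)$ times.

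Appendix A traces the ideas that we borrow and lists some open problems.

## 2 From matchings to matroids

The matchings of $G$ are the common independent sets of two matroids $\mathcal X$ and $\mathcal Y$ on $E$. The rank $r_{\mathcal X}(A)$ counts the women, still present, that $A$ touches, and $r_{\mathcal Y}(A)$ counts the men. Our proofs work for arbitrary matroids, so we give them in that setting.

We say that $\mathcal Y'$ arises from $\mathcal Y$ by a *contraction* when the two matroids have the same ground set and $r_{\mathcal Y}-r_{\mathcal Y'}$ is a nondecreasing set function with values in $\{0,1\}$. (The usual term is *elementary quotient*.) The departure of a man is a contraction, since the rank of $A$ drops just when $A$ touches him. So is setting $r_{\mathcal Y'}(A):=r_{\mathcal Y}(A\cup\{z\})-r_{\mathcal Y}(\{z\})$ for an element $z$. After $\ell$ contractions, the difference of the rank functions is nondecreasing, with values in $\{0,\dots,\ell\}$.

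Our two problems generalize as follows, with the costs now on the elements of $E$.

**OnMI.** There is a matroid $\mathcal Y$ on a set $E$ with disjoint parts $E_1,E_2,\dots$. In an update, either the next part arrives or $\mathcal Y$ undergoes a contraction. A set is *feasible* when it is independent and consists of one element from each part that has arrived. The algorithm sees only those parts.

**DecMI.** There are matroids $\mathcal X$ and $\mathcal Y$ on $E$ and a target size. In an update, either one of the matroids undergoes a contraction or the target rises by one. A set is *feasible* when it is independent in both matroids and has the target size.

Time $t$ is the moment just after the $t$-th update, and time $0$ is the start. All sets feasible at time $t$ have a common size $s_t\le s$. We denote their minimum cost by $\mathrm{opt}_t$.

**Prop 1.** *If $t\le t'$, every set feasible at time $t'$ contains a set feasible at time $t$. Hence $s_t\le s_{t'}$ and $\mathrm{opt}_t\le\mathrm{opt}_{t'}$.*

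*Proof.* Ranks never rise, so a set that is independent at time $t'$ was independent at time $t$. In **OnMI**, keep its elements from the first $s_t$ parts. In **DecMI**, keep any $s_t$ elements. ∎

Until the proof of Theorem 18, we assume that the bound $s$ is known in advance. We set $k:=\lceil\log_2 s\rceil$, so that $k\ge1$ and $2^{k-1}<s\le2^k$.

## 3 Sets being $\lambda$-stable

Let $M$ be feasible at some time no later than $t$, and let $\lambda>0$ be a *fee*. We define

$$\operatorname{rep}_t(M,\lambda):=\min\{\,c(N)+\lambda|N\setminus M| : N\text{ is feasible at time }t\,\}.$$

A set $N$ that attains this minimum is a *$\lambda$-repair* of $M$. To compute one, we add $\lambda$ to the cost of each element outside $M$ and solve a single weighted matroid intersection problem [6]. For matchings, that is a single assignment problem.

For $\lambda\ge0$, a set $M$ that is feasible at time $t$ is *$\lambda$-stable* at time $t$ when

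$$c(M)\le c(N)+\lambda|N\setminus M|$$

for every $N$ that is feasible at time $t$ or later. This is a primal analog of the $\varepsilon$-properness of [14]. By Prop 1, the $0$-stable sets are precisely the min-cost ones.

**Prop 2.** *A $\lambda$-repair computed at time $t$ is $\lambda$-stable at time $t$.*

*Proof.* Let $N$ be a $\lambda$-repair of $M$, and let $N'$ be feasible at time $t$ or later. By Prop 1, some $N''\subseteq N'$ is feasible at time $t$. Then

$$c(N)+\lambda|N\setminus M|\le c(N'')+\lambda|N''\setminus M|\le c(N')+\lambda|N'\setminus N|+\lambda|N\setminus M|.$$

Now cancel $\lambda|N\setminus M|$. ∎

**Prop 3.** *Let $M$ be $(\lambda/2)$-stable at some time, with $\lambda>0$, and let $N$ be feasible at that time or later. If $c(N)+\lambda|N\setminus M|\le c(M)+\beta$, then $|N\setminus M|\le2\beta/\lambda$.*

*Proof.* Add the inequality $c(M)\le c(N)+(\lambda/2)|N\setminus M|$ to the hypothesis. ∎

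## 4 The algorithm *LadderAssign*

Fix $\delta:=\varepsilon/(24k)$. At time $t$, let $B$ be the power of two with $B\le\max(\mathrm{opt}_t,1)<2B$. An *epoch* is a maximal run of times with the same $B$. Within an epoch, we use the tolerance $\beta$ and the fees $\lambda_i$ given by

$$\beta:=12\delta B=\frac{\varepsilon B}{2k},\qquad \lambda_0:=0,\qquad \lambda_i:=2^{i-k}\beta\quad(1\le i\le k).$$

The algorithm stores sets $M_0,\dots,M_k$, the *rungs* of its ladder, together with the times $\tau_0,\dots,\tau_k$ at which they were last set. Figure 1 shows what it does at each time $t\ge0$.

```
LadderAssign, at time t
    compute opt_t, and from it B, β, and the fees;
    if t = 0 or B has changed then j := 0 else j := k fi;
    while j > 0 and rep_t(M[j-1], λ[j]) > c(M[j-1]) + β do
        j := j - 1;
    od;
    if j = 0 then N := a min-cost feasible set
             else N := a λ[j]-repair of M[j-1] fi;
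    for i := j to k do M[i] := N; τ[i] := t od;
    output N;
```

*Figure 1: One step of LadderAssign*

We say that the step *settles on rung $j$*, for the final value of $j$. Three invariants hold after every step.

**I1** The times $\tau_0\le\dots\le\tau_k=t$ lie in the current epoch, and each $M_i$ is feasible and $\lambda_i$-stable at time $\tau_i$.

**I2** For $1\le i\le k$, we have $c(M_i)\le c(M_{i-1})+\beta$.

**I3** For $1\le i\le k$, we have $|M_i\setminus M_{i-1}|\le2^{k-i+1}$.

**Prop 4.** *Every step of* LadderAssign *leaves **I1** through **I3** true.*

*Proof.* The first step of an epoch sets all of the rungs to one min-cost set, which establishes the invariants. So does any other step that settles on rung $0$.

Consider a step that settles on rung $j\ge1$. The rungs below $j$ are unchanged. By Prop 2, the new set $N$ is $\lambda_j$-stable, and hence $\lambda_i$-stable for all $i\ge j$. This gives **I1**. The loop stopped because

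$$c(N)+\lambda_j|N\setminus M_{j-1}|\le c(M_{j-1})+\beta,$$

which gives **I2** for $i=j$. Since $\lambda_{j-1}\le\lambda_j/2$, Prop 3 yields $|N\setminus M_{j-1}|\le2\beta/\lambda_j=2^{k-j+1}$, which is **I3** for $i=j$. For $i>j$, we have $M_i=M_{i-1}$. ∎

**Corollary 5.** *(a) After every step, every rung costs less than $3B$, and the output costs at most $(1+\varepsilon)\,\mathrm{opt}_t$.*

*(b) A step that settles on rung $j$ makes at most $6\cdot2^{k-j}$ reassignments.*

*Proof.* (a) We have $c(M_0)=\mathrm{opt}_{\tau_0}\le\mathrm{opt}_t$. By **I2**, every rung costs at most $\mathrm{opt}_t+\varepsilon B/2<3B$. If $\mathrm{opt}_t\ge1$, then $B\le\mathrm{opt}_t$, and we are done. Otherwise $\mathrm{opt}_t=0$ and $B=1$. The output then costs at most $1/2$, so it costs $0$.

(b) For $j=0$, the output has at most $s\le2^k$ elements. For $j\ge1$, let $M_k$ denote the previous output. Since $|M_{j-1}|\le|M_k|$, invariant **I3** gives

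$$|M_{j-1}\setminus M_k|\le|M_k\setminus M_{j-1}|\le\sum_{i=j}^k2^{k-i+1}<4\cdot2^{k-j}.$$

Adding $|N\setminus M_{j-1}|\le2\cdot2^{k-j}$ bounds $|N\setminus M_k|$. ∎

## 5 The online inflation bound

It remains to show that steps seldom settle on low rungs. That follows from the next statement, which makes no reference to the algorithm.

**Prop 6.** *Fix an instance of **OnMI** or **DecMI**, a fee $\lambda>0$, and a number $0<\delta\le1$. Let $\Lambda:=4k(1+\ln s)\lambda/\delta$. There is a nondecreasing function $\Psi$ of time with the following property. Whenever $t\le t'$ and $\mathrm{opt}_{t'}\le s\lambda/\delta$, every set $M$ feasible at time $t$ satisfies the* online inflation bound

$$\operatorname{rep}_{t'}(M,\lambda)\le e^{\delta}\bigl(c(M)+\Psi(t')-\Psi(t)\bigr),\tag{7}$$

*and moreover*

$$\Psi(t')-\Psi(t)\le(4s+t'-t)\Lambda.\tag{8}$$

Suppose that all costs are zero, and take $\lambda=\delta=1$. Summing (7) over consecutive times shows that repairing with the fewest possible changes has recourse $O((s+u)\log^2 s)$. So Prop 6 contains the bounds of [2] and [4].

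In Sections 5.1 through 5.3, the size is fixed at $s$. A *solution* of a pair of matroids $(\mathcal X,\mathcal Y)$ is a common independent set of size $s$. We consider only pairs that have a solution, and $\mathrm{opt}(\mathcal X,\mathcal Y)$ denotes the least cost of one.

### 5.1 Prices

For a nonnegative vector $w$, let $\operatorname{lo}_{\mathcal X}(w)$ be the least $w$-weight of an independent set of $\mathcal X$ of size $s$. Let $\operatorname{hi}_{\mathcal Y}(w)$ be the greatest $w$-weight of an independent set of $\mathcal Y$ of any size. Both are nondecreasing in $w$ and positively homogeneous. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum, and we apply scalar functions to vectors componentwise.

**Prop 9.** *Let $v$ and $w$ be nonnegative vectors, and let $\mathcal Y'$ arise from $\mathcal Y$ by any number of contractions.*

*(a)* $\operatorname{lo}_{\mathcal X}(v\vee w)+\operatorname{lo}_{\mathcal X}(v\wedge w)\ge\operatorname{lo}_{\mathcal X}(v)+\operatorname{lo}_{\mathcal X}(w)$.

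*(b)* $\operatorname{hi}_{\mathcal Y'}(v\vee w)+\operatorname{hi}_{\mathcal Y}(v\wedge w)\le\operatorname{hi}_{\mathcal Y}(v)+\operatorname{hi}_{\mathcal Y'}(w)$.

*(c) If some ordering of $E$ sorts both $v$ and $w$, then* $\operatorname{hi}_{\mathcal Y}(v+w)=\operatorname{hi}_{\mathcal Y}(v)+\operatorname{hi}_{\mathcal Y}(w)$.

**Prop 10.** *Let $b$ be a nonnegative vector, and let $F$ be the least $b$-weight of a solution of $(\mathcal X,\mathcal Y)$. There are prices $D\in[0,F]^E$ with $\operatorname{lo}_{\mathcal X}(b+D)-\operatorname{hi}_{\mathcal Y}(D)\ge F$.*

*Proof.* Both follow from standard matroid theory; see Appendix C. ∎

### 5.2 The potential

Set $\mu:=4k\lambda/\delta$, so that $\Lambda=\mu(1+\ln s)$. Define the *discounted price* $S(\pi)$ by

$$S(\pi):=0\quad\text{for }0\le\pi\le\mu,\qquad S(\pi):=\pi-\mu-\mu\ln(\pi/\mu)\quad\text{for }\pi\ge\mu.$$

The function $S$ is continuous, with slope between $0$ and $1$. For $\pi\le s\mu$, the discount $\pi-S(\pi)$ is at most $\Lambda$. Our potential is the dual objective of Prop 10, with the prices discounted on one side:

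$$\Phi(\mathcal X,\mathcal Y):=\max_{p\in[\mu,\,s\mu]^E}\Bigl(\operatorname{lo}_{\mathcal X}(c+p)-\operatorname{hi}_{\mathcal Y}(S(p))\Bigr).$$

**Prop 11.** *A contraction in either matroid cannot decrease $\Phi$. Also, $0\le\Phi(\mathcal X,\mathcal Y)\le\mathrm{opt}(\mathcal X,\mathcal Y)+s\Lambda$.*

*Proof.* A contraction only removes independent sets, so it cannot lower $\operatorname{lo}$ or raise $\operatorname{hi}$. Setting every price to $\mu$ shows that $\Phi\ge0$. If $M^*$ is a min-cost solution, then for every $p$ the objective is at most $c(M^*)+(p-S(p))(M^*)\le c(M^*)+s\Lambda$. ∎

### 5.3 Contractions on one side

We now show that an expensive repair forces the potential up. The prices that certify the expense are spliced into the prices that attain $\Phi$. The splice loses up to $\lambda$ on each element of $M$ whose price it raises. We first deflate the certifying prices slightly, by a factor chosen so that the extra discounts cover those losses.

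**Prop 12.** *Let $\mathcal Y'$ arise from $\mathcal Y$ by $\ell$ contractions, and suppose that $\mathrm{opt}(\mathcal X,\mathcal Y')\le s\lambda/\delta$. For every solution $M$ of $(\mathcal X,\mathcal Y)$, there is a solution $N$ of $(\mathcal X,\mathcal Y')$ with*

$$c(N)+\lambda|N\setminus M|\le e^{\delta/2}\bigl(c(M)+\Phi(\mathcal X,\mathcal Y')-\Phi(\mathcal X,\mathcal Y)+\ell\Lambda\bigr).$$

*Proof.* We abbreviate $\operatorname{lo}_{\mathcal X}$, $\operatorname{hi}_{\mathcal Y}$, and $\operatorname{hi}_{\mathcal Y'}$ as $\operatorname{lo}$, $\operatorname{hi}$, and $\operatorname{hi}'$, and the two potentials as $\Phi$ and $\Phi'$.

Let $b$ equal $c$ on $M$ and $c+\lambda$ elsewhere. Let $F$ be the least $b$-weight of a solution of $(\mathcal X,\mathcal Y')$; this is the quantity that we must bound. Prop 10 supplies $D\in[0,F]^E$ with

$$\operatorname{lo}(b+D)\ge F+\operatorname{hi}'(D).$$

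Let $q$ be prices that attain $\Phi$. For a factor $\rho\in(0,1]$ to be chosen below, set $d:=\rho(D+\lambda)$. Every entry of $d$ is at most

$$F+\lambda\le s\lambda/\delta+s\lambda+\lambda\le3s\lambda/\delta\le s\mu.$$

So $q\vee d$ lies in $[\mu,s\mu]^E$, and therefore

$$\Phi'\ge\operatorname{lo}(c+(q\vee d))-\operatorname{hi}'(S(q\vee d)).$$

We bound the two terms in turn.

**The first term.** Apply Prop 9(a) to $v:=c+q$ and $w:=\rho(b+D)$. Since $w\le c+d$, we have $v\vee w\le c+(q\vee d)$. On the elements of $M$ we have $w\le c+\rho D$, and so $\operatorname{lo}(v\wedge w)\le c(M)+(q\wedge\rho D)(M)$. Hence

$$\operatorname{lo}(c+(q\vee d))\ge\operatorname{lo}(c+q)+\rho F+\operatorname{hi}'(\rho D)-c(M)-(q\wedge\rho D)(M).\tag{13}$$

**The second term.** Since $S$ is nondecreasing, it commutes with $\vee$ and $\wedge$. Apply Prop 9(b) to $S(q)$ and $S(d)$, and use the independence of $M$ in $\mathcal Y$:

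$$\operatorname{hi}'(S(q\vee d))\le\operatorname{hi}(S(q))+\operatorname{hi}'(S(d))-S(q\wedge d)(M).\tag{14}$$

Next consider the function $\alpha\mapsto\rho\alpha-S(\rho(\alpha+\lambda))$. It is nondecreasing, and it vanishes at $0$ because $\lambda\le\mu$. So the vector $f:=\rho D-S(d)$ is nonnegative, and an ordering that sorts $D$ sorts both $f$ and $S(d)$. The entries of $f$ are at most those of $d-S(d)$, hence at most $\Lambda$. Since $r_{\mathcal Y'}(M)\ge|M|-\ell$, deleting at most $\ell$ elements makes $M$ independent in $\mathcal Y'$. Prop 9(c) now gives

$$\operatorname{hi}'(\rho D)-\operatorname{hi}'(S(d))=\operatorname{hi}'(f)\ge f(M)-\ell\Lambda.\tag{15}$$

**Adding up.** Subtract (14) from (13) and use (15). We obtain

$$\Phi'-\Phi\ge\rho F-c(M)-\ell\Lambda+g(M),\tag{16}$$

where

$$g:=\bigl(\rho D-(q\wedge\rho D)\bigr)-\bigl(S(d)-S(q\wedge d)\bigr).$$

Consider one element $e$. If $d(e)\le q(e)$, both parentheses vanish, and $g(e)=0$. Suppose instead that $d(e)>q(e)$. The first parenthesis is at least $d(e)-\lambda-q(e)$. Because $q(e)\ge\mu$, the second equals $d(e)-q(e)-\mu\ln(d(e)/q(e))$. Thus

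$$g(e)\ge\mu\ln\frac{d(e)}{q(e)}-\lambda\qquad\text{whenever }d(e)>q(e).$$

**Choosing $\rho$.** Let $\eta:=2\lambda/\mu=\delta/(2k)$. For $i\ge0$, let $n_i$ count the elements $e$ of $M$ with

$$\ln\frac{D(e)+\lambda}{q(e)}>i\eta.$$

Some $i\in\{0,\dots,k\}$ has $n_{i+1}\ge n_i/2$. Otherwise $n_k<s/2^k\le1$, so $n_k=0$, and then $i=k$ qualifies after all. Take such an $i$, and set $\rho:=\exp(-i\eta)\ge\exp(-\delta/2)$.

Exactly $n_i$ elements of $M$ now have $d(e)>q(e)$, and $n_{i+1}$ of them have $\ln(d(e)/q(e))>\eta$. Therefore

$$g(M)\ge\mu\eta\,n_{i+1}-\lambda n_i=\lambda(2n_{i+1}-n_i)\ge0.$$

So (16) gives $\rho F\le c(M)+\Phi'-\Phi+\ell\Lambda$, as required. ∎

### 5.4 Proof of Prop 6

**Padding to a fixed size.** We first turn every update into a contraction. This construction serves only the analysis, so it may use elements that have not yet arrived.

Add dummy elements $z_1,\dots,z_s$ of cost zero. Let $\mathcal Y_t$ be the matroid $\mathcal Y$ at time $t$, extended so that $z_1,\dots,z_{s_t}$ are loops and the other dummies are coloops. In **DecMI**, let $\mathcal X_t$ be the matroid $\mathcal X$ at time $t$, with all of the dummies added as coloops. In **OnMI**, let $\mathcal X_t$ be the fixed matroid that allows one element from each of the $s$ sets $E_i\cup\{z_i\}$, where $E_i$ is taken to be empty if it never arrives. Each update is now one contraction in one of these two matroids.

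A set feasible at time $t$ becomes a solution of $(\mathcal X_t,\mathcal Y_t)$ when we add $z_{s_t+1},\dots,z_s$. Conversely, every solution contains a set feasible at time $t$. In **DecMI**, it has at least $s_t$ elements of $E$. In **OnMI**, it has one element from each $E_i\cup\{z_i\}$, and for $i\le s_t$ that element is not the loop $z_i$. Hence $\mathrm{opt}(\mathcal X_t,\mathcal Y_t)=\mathrm{opt}_t$.

Passing from a solution $N$ to a feasible subset raises neither its cost nor its number of new elements. So it suffices to prove (7) for solutions.

**Two potentials.** We use one potential for each side:

$$\Psi(t):=\Phi(\mathcal X_t,\mathcal Y_t)+\Phi(\mathcal Y_t,\mathcal X_t)+t\Lambda.$$

By Prop 11, $\Psi$ is nondecreasing, and

$$\Psi(t')-\Psi(t)\le2(\mathrm{opt}_{t'}+s\Lambda)+(t'-t)\Lambda.$$

Since $\mathrm{opt}_{t'}\le s\lambda/\delta\le s\Lambda$, this proves (8).

Suppose that $\ell_1$ of the updates between $t$ and $t'$ contract $\mathcal Y$ and that the other $\ell_2$ contract $\mathcal X$. Every solution of $(\mathcal X_{t'},\mathcal Y_{t'})$ is a solution of $(\mathcal X_t,\mathcal Y_{t'})$, so the optimum of the latter pair is also at most $s\lambda/\delta$. Let

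$$\Delta_1:=\Phi(\mathcal X_t,\mathcal Y_{t'})-\Phi(\mathcal X_t,\mathcal Y_t)+\ell_1\Lambda,\qquad \Delta_2:=\Phi(\mathcal Y_{t'},\mathcal X_{t'})-\Phi(\mathcal Y_{t'},\mathcal X_t)+\ell_2\Lambda.$$

By Prop 11, both are nonnegative, and $\Delta_1+\Delta_2\le\Psi(t')-\Psi(t)$.

Given a solution $M$ at time $t$, Prop 12 yields a solution $N_1$ of $(\mathcal X_t,\mathcal Y_{t'})$. Applied to $N_1$ with the sides exchanged, it yields a solution $N_2$ at time $t'$. They satisfy

$$c(N_1)+\lambda|N_1\setminus M|\le e^{\delta/2}(c(M)+\Delta_1),\qquad c(N_2)+\lambda|N_2\setminus N_1|\le e^{\delta/2}(c(N_1)+\Delta_2).$$

Therefore

$$c(N_2)+\lambda|N_2\setminus M|\le e^{\delta/2}\bigl(c(N_1)+\lambda|N_1\setminus M|+\Delta_2\bigr)\le e^{\delta}\bigl(c(M)+\Delta_1+\Delta_2\bigr),$$

which proves (7). ∎

## 6 Analyzing the performance

**Prop 17.** *Given the bound $s$, the recourse of* LadderAssign *is $O(\varepsilon^{-1}\log^3 s\,(s\log(sC)+u\log s))$.*

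*Proof.* The value $B$ is a nondecreasing power of two between $1$ and $sC$. So the steps that begin epochs make $O(s\log(sC))$ reassignments in all. By Corollary 5(b), the steps that settle on rung $k$ make $O(u)$.

Consider any other step, at time $t$, that settles on a rung $j<k$. Let $\lambda:=\lambda_{j+1}$, and let $M$ and $\tau$ be the values of $M_j$ and $\tau_j$ just before the step. The loop moved past rung $j+1$, so

$$\operatorname{rep}_t(M,\lambda)>c(M)+\beta.$$

Let $\Psi_\lambda$ be the function that Prop 6 provides for this $\lambda$ and for $\delta=\varepsilon/(24k)$. Its hypothesis holds at time $t$, and at any other time when $\lambda$ is one of the fees, because

$$\mathrm{opt}_t<2B=\frac{\beta}{6\delta}\le\frac{2^{k-1}\lambda}{6\delta}\le\frac{s\lambda}{\delta}.$$

By Corollary 5(a), we have $(e^\delta-1)\,c(M)\le2\delta\cdot3B=\beta/2$. Since $e^\delta\le2$, the inflation bound (7) forces

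$$\Psi_\lambda(t)-\Psi_\lambda(\tau)>\beta/4.$$

By Corollary 5(b), the number of reassignments in this step is at most

$$6\cdot2^{k-j}=\frac{12\beta}{\lambda}<\frac{48}{\lambda}\bigl(\Psi_\lambda(t)-\Psi_\lambda(\tau)\bigr).$$

We charge the step to the fee $\lambda$ and the interval $(\tau,t]$.

Now fix $\lambda$. The times at which it is one of the fees form an interval $[t_1,t_2]$. The intervals charged to $\lambda$ lie in $(t_1,t_2]$, and they are disjoint. Indeed, each lies within one epoch, by **I1**. Within an epoch, $\lambda$ determines $j$, and a step that settles on rung $j$ resets $\tau_j$. By (8), the total charged to $\lambda$ is thus at most

$$48\,(4s+t_2-t_1)\,\frac{\Lambda}{\lambda}=O\bigl((s+t_2-t_1)\,\varepsilon^{-1}\log^3 s\bigr).$$

Every positive fee is $12\delta\cdot2^i$ for an integer $i$ with $1-k\le i\le\log_2(sC)$. So there are $O(\log(sC))$ of them. Only $k$ are in use at any one time, so the lengths $t_2-t_1$ sum to at most $ku$. Summing over $\lambda$ completes the proof. ∎

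This brings us to our main result.

**Theorem 18.** *Let every cost be $0$ or lie in $[1,C]$, and let $0<\varepsilon\le1$. There is a deterministic $(1+\varepsilon)$-competitive algorithm for **OnMI** and **DecMI**, and hence for **OnA** and **DecA**. On any sequence of $u$ updates that keeps the instance feasible, with outputs of size at most $s$, where $s\ge2$, its recourse is*

$$O\bigl(\varepsilon^{-1}\log^3 s\,(s\log(sC)+u\log s)\bigr).$$

*It needs no advance knowledge of $s$, $u$, or $C$, and it solves $O(\log s)$ static instances of the problem per update.*

*Proof.* Corollary 5(a) and Prop 17 prove this when $s$ is known. Otherwise, run *LadderAssign* with $s$ replaced by the least power of two $\sigma\ge\max(s_t,2)$, and restart it whenever $\sigma$ changes. A restart makes at most $\sigma$ reassignments. The values of $\sigma$ sum to $O(s)$, and each update belongs to one run. So the bounds of Prop 17 for the runs add up to the stated bound. ∎

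Since the costs are arbitrary, the theorem applies to directed networks as well.

**Corollary 19.** *Let a digraph have a fixed sink and $m\ge2$ arcs, each of cost $0$ or in $[1,C]$. Suppose that sources arrive one at a time at other nodes, and that they always have arc-disjoint paths to the sink. We can maintain a set of arcs that contains such paths, and that costs at most $1+\varepsilon$ times the minimum, with $O(\varepsilon^{-1}m\log^3 m\,\log(mC))$ changes to the set in all.*

*Proof.* See Appendix C. ∎

## A Related work and open problems

Several parts of our argument have predecessors.

- The choice of $\rho$ in Prop 12 is a region-growing argument, like the expansion lemma of Bernstein, Holm, and Rotenberg [2].
- Buchbinder et al. [4] recast that lemma in terms of the prices in a market with a logarithmic objective. The logarithm in our discount has a similar purpose. Neither paper has costs, so neither meets the error term proportional to $c(M)$ in (7).
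- Biasing a search in favor of the current matching is the idea behind Raghvendra's net cost [13]. The algorithm for the line in [15] puts an additive term into the net cost, and our fees are a term of that kind.
- Rebuilding at geometrically spaced levels goes back at least to Bentley and Saxe [1], and it is used for metric matching in [10]. There the levels are rebuilt on a fixed schedule. Ours are rebuilt when a repair becomes expensive.

Ramshaw and Tarjan [14] showed that certifying an imperfect matching takes a separate condition on each side, their maiden and bachelor bounds. The two halves of $\Psi$ reflect the same division. Each half pays for the departures on one side, and the departures on the other side cannot decrease it.

Three questions remain. First, when $C\ge s$ and $\varepsilon^{-1}\log C\le s$, our upper and lower bounds for arrivals differ by a factor of $O(\log^3 s)$. What is the right power of the logarithm? Second, we have bounded recourse but made no effort to reduce the running time, which is polynomial. Can the repairs share their work? Third, does Theorem 18 hold for matchings in nonbipartite graphs? Sections 3 and 4 carry over unchanged, but Prop 12 uses the lattice structure of matroid prices.

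## B A lower bound

**Prop 20.** *Let $s\ge4$, $C\ge3$, and $0<\varepsilon\le1$. There is an instance of **OnA** with $s$ arrivals and no departures, with every cost $0$ or in $[1,C]$, on which every $(1+\varepsilon)$-competitive algorithm has recourse $\Omega(s\min(s,\varepsilon^{-1}\log C))$. This holds even if the algorithm knows the instance in advance.*

*Proof.* Let $h:=\lfloor s/2\rfloor$ and $n:=\min(h,\lfloor\log_{1+2\varepsilon}C\rfloor)$. Take women $x_1,\dots,x_h$ and men $y_1,\dots,y_{h-1}$, with $y_i$ adjacent to $x_i$ and $x_{i+1}$ at cost zero. Add men $w_0,\dots,w_n$. The man $w_i$ is adjacent, at cost $(1+2\varepsilon)^i$, to $x_1$ if $i$ is even and to $x_h$ if $i$ is odd.

The women $x_1,\dots,x_h$ arrive first. Then $n$ more women arrive, the $i$-th adjacent only to $w_{i-1}$, at cost zero. Any remaining arrivals have private men, at cost zero.

After $i$ of the $n$ women have arrived, the optimum is $(1+2\varepsilon)^i$. A matching that uses some $w_j$ with $j>i$ costs more than $1+\varepsilon$ times that. So the output must match $x_1,\dots,x_h$ to $w_i$ and $y_1,\dots,y_{h-1}$, and there is only one way to do so. Each time $i$ increases, all $h$ of these women change partners. The recourse is at least $hn$. ∎

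The same path shows that some restriction on the updates is necessary. If men could both arrive and depart, we could move a single spare man back and forth between its two ends. That would force $\Omega(s)$ reassignments per update, even with all costs zero.

## C Deferred proofs

**Proof of Prop 9.** The greedy algorithm gives

$$\operatorname{lo}_{\mathcal X}(w)=\int_0^\infty\Bigl(s-\min\bigl(s,\;r_{\mathcal X}(\{w\le\theta\})\bigr)\Bigr)\,d\theta,\qquad \operatorname{hi}_{\mathcal Y}(w)=\int_0^\infty r_{\mathcal Y}(\{w>\theta\})\,d\theta.$$

For (a), the function $\min(s,r_{\mathcal X})$ is the rank function of a truncated matroid, so it is submodular. Apply this to $\{v\le\theta\}$ and $\{w\le\theta\}$, and integrate.

For (b), let $Q:=\{v>\theta\}$ and $T:=\{w>\theta\}$. Submodularity and the definition of a contraction give, respectively,

$$r_{\mathcal Y'}(Q\cup T)+r_{\mathcal Y'}(Q\cap T)\le r_{\mathcal Y'}(Q)+r_{\mathcal Y'}(T),$$

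$$r_{\mathcal Y}(Q\cap T)-r_{\mathcal Y'}(Q\cap T)\le r_{\mathcal Y}(Q)-r_{\mathcal Y'}(Q).$$

Add these two inequalities and integrate.

For (c), the greedy basis for the common ordering has maximum weight for each of $v$, $w$, and $v+w$. ∎

**Proof of Prop 10.** We use the matroid intersection theorem of Edmonds [5]: the nonnegative vectors $z$ that satisfy $z(A)\le r(A)$, for all sets $A$ and for the rank functions $r$ of two matroids, form the convex hull of the common independent sets. Truncating both matroids to rank $s$ shows that those vectors with total $s$ are convex combinations of common independent sets of size $s$.

Let $x$ range over the convex hull of the independent sets of $\mathcal X$ of size $s$, and let $y$ range over the convex hull of all independent sets of $\mathcal Y$. The minimax theorem, applied to $b\cdot x+D\cdot(x-y)$, gives

$$\max_{D\in[0,F]^E}\bigl(\operatorname{lo}_{\mathcal X}(b+D)-\operatorname{hi}_{\mathcal Y}(D)\bigr)=\min_{x,y}\Bigl(b\cdot x+F\sum_e\max(x_e-y_e,0)\Bigr).$$

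We show that the right side is at least $F$. Give each element $e$ a twin of weight $b(e)+F$, which is parallel to $e$ in $\mathcal X$ and a coloop in $\mathcal Y$. Every solution of this extended pair weighs at least $F$, whether or not it uses a twin.

Given $x$ and $y$, put $\min(x_e,y_e)$ on $e$ and $\max(x_e-y_e,0)$ on its twin. This vector has total $s$, and it satisfies the rank inequalities of both extended matroids. So it is a convex combination of solutions, and its weight is at least $F$. That weight is exactly the expression being minimized. ∎

**Proof of Corollary 19.** Discard any self-loops. Make each arc a woman. Give the sink $m$ men, and give every other node as many men as it has outgoing arcs. The woman $v\to w$ is adjacent to the men of $v$ at cost zero and to the men of $w$ at the cost of her arc. We call the arc *chosen* when she is matched at $w$. When a source arrives at $v$, one man of $v$ departs. This is an instance of **DecA** whose target is the number of women, with $s,u\le m$.

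A set of arcs is the chosen set of some matching of all the women just when the following holds. At every node other than the sink, its out-degree minus its in-degree is at least the number of sources there. By flow decomposition, any such set contains the required paths. Conversely, the union of any such family of paths is such a set. So the two problems have the same optimum. An arc enters or leaves the chosen set only when its woman is reassigned, and Theorem 18 applies. ∎
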